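\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label={(\alph*)}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\otp}{\operatorname{otp}}

\title{A Complete Recipe for Convergence in\\ Abstract Learning Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
L\"oding, Madhusudan, and Neider gave three sufficient conditions for an
abstract learning framework to have a learner that converges in finite time:
finite spaces, Occam orderings, and well-quasi-orderings. We give a single
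recipe that is strictly more general than all three, and prove that it is also
\emph{necessary} whenever each sample is consistent with a Borel, or just
analytic, set of hypotheses. For arbitrary frameworks, we characterize
convergence by a compression property. We then study templates with real
parameters. For polynomial templates, it is decidable whether convergence is
possible in a bounded number of rounds, possible only without a bound, or
impossible, and the optimal bound is computable. For all o-minimal templates,
the well-quasi-ordering condition implies a uniform bound on the number of
rounds.
\end{abstract}

\section{Introduction}

Many synthesis engines, for program expressions as well as for invariants and
controllers, are built around a dialogue. A learner proposes a candidate, and a
teacher either accepts it or explains its failure by a counterexample. This
approach, known as counterexample-guided inductive synthesis
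(CEGIS)~\cite{Solar}, keeps the specification away from the learner. The price is
that the dialogue may go on forever even when a solution exists.

L\"oding, Madhusudan, and Neider~\cite{LMN} introduced \emph{abstract learning
frameworks} (ALFs) to study such dialogues independently of the application.
They gave three recipes for learners that converge in finite time. The first
needs a finite hypothesis space, the second a complexity ordering (Occam's
razor), and the third, which is the new convergence theorem of their paper, a
suitable well-quasi-ordering (wqo). All three are sufficient conditions. When
they fail, one does not know whether to look for a better learner or to change
the framework.

The goal of this paper is to determine \emph{exactly} when a convergent learner
exists. Enumeration settles this for countable hypothesis spaces, so the question
concerns spaces such as expressions with real constants. There, similar problems
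behave quite differently. From input-output counterexamples, affine functions can
be learned in a bounded number of rounds. The functions $\min(x,c)$ can be
learned, but with no bound and by none of the three recipes. The functions ``if
$x\le c$ then $0$ else $1$'' cannot be learned at all.

\medskip\noindent\textbf{Convergence:~~}
Our recipe has two rules. One splits the remaining hypotheses into countably
many cases. The other proposes a \emph{probe}, a hypothesis all of whose
refutations lead to cases that are already solved. Nesting these rules yields a
convergent learner (Theorem~\ref{thm:sound}) and covers strictly more than the
recipes of~\cite{LMN} (Proposition~\ref{prop:subsume}). Our main theorem is the
converse: if every sample is consistent with an analytic set of hypotheses, then
\emph{a convergent learner exists if and only if the recipe applies}
(Theorem~\ref{thm:complete}). The analyticity assumption cannot be dropped
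(Proposition~\ref{prop:limit}), but for all ALFs convergence is equivalent to a
compression property of infinite sets of samples (Theorem~\ref{thm:compress}).

\medskip\noindent\textbf{Decidability:~~}
Completeness lets us analyze templates with real parameters that are definable
in an o-minimal structure, for instance by polynomials and exponentials. If any
learner converges for such a template, then so does the learner that enumerates
the hypotheses definable from the counterexamples seen so far
(Theorem~\ref{thm:omin}). If the wqo recipe applies, its conclusion improves from
convergence to a uniform bound on the number of rounds
(Theorem~\ref{thm:bounded}). For polynomial templates, an algorithm decides which
of the three behaviors above occurs (Theorem~\ref{thm:decide}).

\medskip
Several lines of work are close to ours. Jha and Seshia~\cite{JS} compare
variants of CEGIS on classes of recursive languages. Reynolds, King, and
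Kuncak~\cite{RKK} obtain termination for linear arithmetic by controlling how
instances are selected, whereas our teacher is adversarial. For positive and
negative examples, Chase and Freitag~\cite{CF} show that a bounded number of
equivalence queries suffices exactly when the Littlestone dimension and the
consistency dimension are finite. For online prediction with unrestricted binary
predictors, Bousquet et al.~\cite{BHMHY} characterize finitely many mistakes on
sequences whose finite prefixes are realizable. Lu~\cite{Lu} characterizes mistake
bounds that depend on the target, and gives a necessary condition for mere
finiteness against a fixed target. Mere finiteness is the notion used in ALFs,
where in addition the samples are arbitrary and the learner must stay in the
hypothesis space.

The dialogue is also a form of the point-open game of Galvin~\cite{Galvin} and
Telg\'arsky~\cite{Telgarsky}, played on a subbase as in~\cite{GST}: the
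hypotheses refuted by a sample form an open set. Classical results identify when
the first player wins if points are $G_\delta$ (the space must be countable) or
if the space is compact Hausdorff (it must be scattered). We assume no separation
or countability property of this topology. Techniques that we borrow are credited
where they are used.

\section{Abstract Learning Frameworks and Their Learners}

We recall the notions of~\cite{LMN} that we need. All spaces are sets, the
hypothesis space is nonempty, and ``countable'' includes ``finite''.

\begin{definition}[ALF]
An \emph{abstract learning framework} consists of a concept space $\cC$, a
hypothesis space $\cH$, a join semi-lattice of samples
$(\cS,\sqsubseteq,\sqcup,\bot)$, a map $\gamma\colon\cH\to\cC$, and a map
$\kappa\colon\cS\to2^{\cC}$ with $\kappa(\bot)=\cC$ and
$\kappa(S\sqcup S')=\kappa(S)\cap\kappa(S')$.
\end{definition}

The \emph{version space} of a sample is
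$K(S)=\{h\in\cH\mid\gamma(h)\in\kappa(S)\}$. We say that $h$ is \emph{consistent}
with $S$ if $h\in K(S)$, and that $S$ \emph{refutes} $h$ otherwise. For
$\Sigma\subseteq\cS$, let $K(\Sigma)=\bigcap_{S\in\Sigma}K(S)$, with
$K(\emptyset)=\cH$. A sample, or a set of samples, is \emph{realizable} if its
version space is nonempty. The ALF is \emph{compact} if a set of samples is
realizable whenever all its finite subsets are.

In our examples, samples are finite sets of \emph{counterexamples} and the join
is union. We then write $K(x)$ for $K(\{x\})$ and identify a set of samples with
its union.

\paragraph{Teachers and learners.}
A \emph{target} is a set $\cT\subseteq\cC$. A hypothesis $h$ is \emph{correct} if
$\gamma(h)\in\cT$, and $\cT$ is \emph{realizable} if some hypothesis is correct.
A \emph{teacher} for $\cT$ is a map $\tau\colon\cH\to\cS$ that answers correct
hypotheses by $\bot$, refutes all others (progress), and satisfies
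$\cT\subseteq\kappa(\tau(h))$ for all $h$ (honesty).

A \emph{learner} is a map $\lambda\colon\cS\to\cH$. It is \emph{consistent} if
$\lambda(S)\in K(S)$ for all realizable $S$. Its run against $\tau$ is given by
$S_0=\bot$, $h_n=\lambda(S_n)$, $R_n=\tau(h_n)$, and $S_{n+1}=S_n\sqcup R_n$. We
also use \emph{learners with memory}, for which $h_n$ may depend on the whole
sequence $R_0,\dots,R_{n-1}$.

\begin{definition}
A learner, with or without memory, is \emph{convergent} if, for every realizable
target and every teacher for it, some $h_n$ is correct.
\end{definition}

Thus one learner must serve all targets. The learners constructed in~\cite{LMN}
do so; a learner that could depend on the target could simply be constant. The
next lemma is our source of teachers.

\begin{lemma}\label{lem:teacher}
Let $\Sigma\subseteq\cS$ be realizable. Any map that sends the members of
$K(\Sigma)$ to $\bot$, and each other hypothesis to a member of $\Sigma$ that
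refutes it, is a teacher for a realizable target whose correct hypotheses are
$K(\Sigma)$. In particular, if $h_0,h_1,\dots$ are pairwise distinct, $R_n$
refutes $h_n$, and $\{R_0,R_1,\dots\}$ is realizable, then some teacher for a
realizable target answers each $h_n$ by $R_n$.
\end{lemma}
\begin{proof}
Take $\cT=\bigcap_{S\in\Sigma}\kappa(S)$. Then $\gamma^{-1}(\cT)=K(\Sigma)$, which
gives realizability and progress. Honesty holds because every answer lies in
$\Sigma\cup\{\bot\}$. \qed
\end{proof}

\paragraph{The known recipes.}
The first recipe of~\cite{LMN} asks that $\cH$ be finite, up to equality of
concepts. The second asks for a \emph{complexity ordering}, a total quasi-order
on $\cH$ with only finitely many elements below each element. This forces $\cH$
to be countable, since only finitely many hypotheses have a given number of
predecessors.

For the third recipe, a set $W\subseteq\cH$ is \emph{wqo-tractable} if it carries
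a well-quasi-order $\preceq$ such that every nonempty version space
$K(S)\subseteq W$ has a maximal element. The ALF is \emph{wqo-tractable} if there
are finitely many initial hypotheses such that $K(S)$ is wqo-tractable whenever
$S$ refutes all of them. Theorem~3 of~\cite{LMN} provides a convergent learner in
this case. As its proof requires, $h\in K(S)$ counts as maximal if every
$h'\in K(S)$ with $h\preceq h'$ has $\gamma(h')=\gamma(h)$. (If ties between
different concepts were allowed, the full relation would make every ALF
wqo-tractable.)

\section{Characterizing Convergence}

We first give a criterion for convergence that mentions neither teachers nor
runs. We use it to justify the new recipe, and then prove that the recipe is
complete.

\subsubsection{Compression}
A \emph{reconstruction map} $\Phi$ assigns a countable set of hypotheses to each
finite set of samples. For $\Sigma\subseteq\cS$, let $\Phi[\Sigma]$ be the union
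of the sets $\Phi(F)$ over all finite $F\subseteq\Sigma$.

\begin{definition}
A set $W\subseteq\cH$ is \emph{compressible} if there is a reconstruction map
$\Phi$ such that, for every $\Sigma\subseteq\cS$,
\[
 K(\Sigma)\cap W\neq\emptyset\quad\text{implies}\quad
 K(\Sigma)\cap\Phi[\Sigma]\neq\emptyset .
\]
\end{definition}

This is sample compression~\cite{FW} for infinite sets of samples, with no bound
on the size of the compressed set. The proof below replays a learner against the
least available counterexample, a device used for compression by Floyd and
Warmuth~\cite{FW}. That memory can be eliminated is the counterpart, for sample
lattices, of a theorem of Galvin and Telg\'arsky on stationary
strategies~\cite{GT}.

\begin{theorem}\label{thm:compress}
For every ALF, the following are equivalent:
\begin{enumerate}
\item $\cH$ is compressible;
\item there is a convergent learner with memory;
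\item there is a consistent convergent learner.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), where we may take every $\Phi(F)$ nonempty. Fix an enumeration of
$\Phi[F]$ for each finite $F$, and a surjection $n\mapsto(i_n,j_n)$ from $\N$ onto
$\N^2$ with $i_n\le n$. In round $n$, propose element number $j_n$ of
$\Phi[\{R_i\mid i<i_n\}]$. Let $\Sigma$ be the set of all answers in a run for a
realizable target. It is realizable by honesty, and every member of
$\Phi[\Sigma]$ is eventually proposed. One of them lies in $K(\Sigma)$. It is not
refuted by its answer, so it is correct. This proves (b).

Assume (b), and fix a well-ordering of $\cS$. For realizable $\Sigma$, run the
learner against the teacher of Lemma~\ref{lem:teacher} that always returns the
least refuting member of $\Sigma$. Let $h(\Sigma)$ be the first proposal in
$K(\Sigma)$, and let $F(\Sigma)\subseteq\Sigma$ be the finite set of answers
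received before it. Deleting unused members of $\Sigma$ does not change this part
of the run. Hence
\begin{equation}\label{eq:stable}
 F(\Sigma)\subseteq\Sigma'\subseteq\Sigma\quad\text{implies}\quad
 h(\Sigma')=h(\Sigma).
\end{equation}
Putting $\Phi(F)=\{h(F)\}$ for realizable finite $F$ proves (a).

To obtain (c), let $E(S)=\{R\in\cS\mid R\sqsubseteq S\}$ and put
$\lambda(S)=h(E(S))$ for realizable $S$, with arbitrary values elsewhere. This
learner is consistent because $K(E(S))=K(S)$. In a run for a realizable target,
the increasing union $\Sigma=\bigcup_nE(S_n)$ is realizable by honesty, and
$F(\Sigma)\subseteq E(S_n)$ for some $n$. By~\eqref{eq:stable},
$\lambda(S_n)=h(\Sigma)\in K(\Sigma)\subseteq K(R_n)$. So $\lambda(S_n)$ is
correct. Finally, (c) trivially implies (b). \qed
\end{proof}

\subsubsection{Convergence using Probes}
The following definition builds compressible sets from simpler ones.

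\begin{definition}\label{def:probe}
The \emph{probe-tractable} sets, or \emph{tractable} sets for short, form the
smallest family of subsets of $\cH$ that is closed under two rules.
\begin{description}
\item[Union:] A countable union of tractable sets is tractable. This includes the
empty union.
\item[Probe:] $W$ is tractable if there is $h\in\cH$ such that $W\cap K(S)$ is
tractable for every sample $S$ that refutes $h$.
\end{description}
An ALF is \emph{probe-tractable} if $\cH$ is tractable.
\end{definition}

The probe $h$ need not belong to $W$. By induction on the rules, subsets of
tractable sets are tractable. A set of hypotheses that all denote the same
concept is tractable, with any of its members as probe. Hence so is every set
that denotes only countably many concepts.

\begin{example}\label{ex:min}
Let $\cH=\R$, where $c$ denotes the function $x\mapsto\min(x,c)$, and let
counterexamples be input-output pairs $(x,y)$. The version space of $(x,y)$ is
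$[x,\infty)$ if $y=x$, and has at most one element otherwise. So a sample that
refutes the hypothesis $n\in\N$ leaves at most one element of $(-\infty,n]$. This
interval is tractable by the probe rule, and $\R$ is tractable by the union rule.
The ALF is not compact, as the pairs $(n,n)$ for $n\in\N$ show.
\end{example}

\begin{theorem}\label{thm:sound}
Every probe-tractable ALF has a consistent convergent learner.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:compress}, it suffices to show that the compressible sets are
closed under both rules. For the union rule, take the pointwise union of the
reconstruction maps. For the probe rule, let $\Phi_S$ be a map for $W\cap K(S)$,
for each $S$ that refutes $h$, and put
\[
 \Phi(F)=\{h\}\cup\bigcup\{\Phi_S[F]\mid S\in F,\ S\text{ refutes }h\}.
\]
Suppose that $K(\Sigma)$ meets $W$. If $h\in K(\Sigma)$, we are done. Otherwise
some $S\in\Sigma$ refutes $h$, and $K(\Sigma)$ meets $W\cap K(S)$. Then
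$K(\Sigma)$ meets $\Phi_S(F)$ for some finite $F\subseteq\Sigma$, and
$\Phi_S(F)\subseteq\Phi(F\cup\{S\})$. \qed
\end{proof}

\begin{proposition}\label{prop:subsume}
Every ALF to which one of the three recipes of~\cite{LMN} applies is
probe-tractable. Every wqo-tractable ALF is moreover compact. None of the three
recipes applies to Example~\ref{ex:min}.
\end{proposition}
\begin{proof}
Under the first two recipes, $\cH$ denotes countably many concepts and is thus
tractable. For the third, call a nonempty set $\cE$ of realizable samples
\emph{evasive} if, for all $S\in\cE$ and $h\in\cH$, some $S'\in\cE$ with
$S\sqsubseteq S'$ refutes $h$. If $\cH$ is not tractable, then the samples with
intractable version space form an evasive set, by the probe rule. If $\Sigma$
witnesses a failure of compactness, then the finite joins of members of $\Sigma$
form an evasive set.

It remains to exclude an evasive set $\cE$ in a wqo-tractable ALF. Moving upwards
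in $\cE$, we reach a sample $S_0$ that refutes all initial hypotheses. Let
$\preceq$ be the wqo on $K(S_0)$. Given $S_n\in\cE$, choose $h_n$ maximal in
$K(S_n)$, and choose $S_{n+1}\in\cE$ above $S_n$ that refutes $h_n$. There are
$i<j$ with $h_i\preceq h_j$. Since $h_j\in K(S_i)$, maximality gives
$\gamma(h_i)=\gamma(h_j)$. But $S_j$ refutes $h_i$ and not $h_j$, a contradiction.

The ALF of Example~\ref{ex:min} has uncountably many pairwise inequivalent
hypotheses and is not compact, which proves the last claim. \qed
\end{proof}

\subsubsection{Completeness}
Call an ALF \emph{analytic} if $\cH$ carries a metric for which every nonempty
version space $K(S)$ is a continuous image of the Baire space $\N^\N$. This holds
whenever all version spaces are Borel subsets of a Polish
space~\cite[Sect.~14]{Kechris}. It therefore covers grammars with arbitrarily many
real constants and Borel semantics. There is no condition on the sample space, or
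on how $K(S)$ depends on $S$.

The proof uses the unfolding technique for games with analytic payoff, which goes
back to Solovay (see~\cite[Sect.~21]{Kechris}). The teacher keeps the version
space intractable, and at the same time fixes, digit by digit, a hypothesis that
survives all her answers.

\begin{theorem}\label{thm:complete}
An analytic ALF has a convergent learner if and only if it is probe-tractable.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. Suppose that $\cH$ is not tractable. By
Theorem~\ref{thm:compress}, it suffices to defeat an arbitrary consistent learner
$\lambda$. For a map $f$ on $\N^\N$ and a finite word $u$ over $\N$, let $f[u]$ be
the image of the set of sequences that begin with $u$.

We construct samples $S_n$, continuous surjections $f_n\colon\N^\N\to K(S_n)$, and
words $u_i^n$ of length $n-i$ for $i\le n$, such that $u_i^{n+1}$ extends $u_i^n$
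and
\[
 W_n=\bigcap_{i\le n}f_i[u_i^n]\quad\text{is not tractable.}
\]
We start with $S_0=\bot$, so that $W_0=\cH$.

Given stage $n$, the set $W_n$ is the union of the countably many sets
$\bigcap_{i\le n}f_i[u_i^na_i]$ with $a_0,\dots,a_n\in\N$. By the union rule, one
of them is not tractable. Call it $W'$ and put $u_i^{n+1}=u_i^na_i$ accordingly.
By the probe rule, some sample $R_n$ refutes $h_n=\lambda(S_n)$ and leaves
$W'\cap K(R_n)$ intractable. Put $S_{n+1}=S_n\sqcup R_n$. As
$W'\subseteq K(S_n)$, we have $W'\cap K(S_{n+1})=W'\cap K(R_n)$. In particular,
$K(S_{n+1})$ is nonempty, and we can choose $f_{n+1}$. With $u_{n+1}^{n+1}$ the
empty word, $W_{n+1}=W'\cap K(R_n)$ is as required.

Let $z_i\in\N^\N$ be the limit of the words $u_i^n$, and pick $w_n\in W_n$ for each
$n$. For every $i$, continuity of $f_i$ shows that $w_n$ converges to $f_i(z_i)$.
So all points $f_i(z_i)$ coincide, and this point lies in every $K(S_i)$. Hence
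$\{R_0,R_1,\dots\}$ is realizable. The hypotheses
$h_n\in K(S_n)\setminus K(S_{n+1})$ are pairwise distinct. By
Lemma~\ref{lem:teacher}, some teacher for a realizable target answers each $h_n$
by $R_n$, and $\lambda$ does not converge against her. \qed
\end{proof}

\section{Synthesis Problems over the Reals}

We apply these characterizations first to a concrete class of programs, and then
to templates in general.

\subsection{Guarded Affine Functions}

Synthesis of guarded affine functions from input-output counterexamples is a
recurring example in~\cite{LMN}. Consider the continuous ones over the reals: the
hypotheses are all continuous functions $\R^n\to\R$ that are affine on each of
finitely many polyhedral pieces. The number of pieces is not bounded.

\begin{proposition}
For $n\ge1$, this ALF has a convergent learner if and only if $n=1$.
\end{proposition}
\begin{proof}
We use Theorem~\ref{thm:compress}. Let $n=1$. For a finite set $F$ of pairs, let
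$\Q(F)$ be the field generated by the numbers in $F$, and let $\Phi(F)$ consist of
the hypotheses with all breakpoints and coefficients in $\Q(F)$. Let
$f\in K(\Sigma)$, and let $D$ be the set of inputs in $\Sigma$. Consider the
maximal closed intervals on which $f$ is affine, and call one \emph{rich} if it
contains at least two points of $D$. Let $D'$ be the finite set of points of $D$
outside all rich intervals. Choose a finite $F\subseteq\Sigma$ whose inputs include
$D'$ and two points of each rich interval.

On a rich interval, $f$ has coefficients in $\Q(F)$. A common endpoint of two rich
intervals also lies in $\Q(F)$, since two distinct such lines cross there. Move
every other finite endpoint of a rich interval outwards to a rational number,
extending the affine piece, by so little that the added parts avoid $D'$, the rich
intervals, and each other. Keep the values of $f$ on $D'$, interpolate linearly
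across the bounded gaps, and extend by constants over the unbounded ones. The
result lies in $\Phi(F)\cap K(\Sigma)$.

Let $n\ge2$. For $\alpha\in\R$, put $f_\alpha(x)=\min(1,\max(0,x_2-\alpha x_1))$.
Let $\Sigma_\alpha$ consist of the pairs $(x,f_\alpha(x))$ in
$\Q^n\times\{0,1\}$. For $\alpha\ne\beta$, some $x\in\Q^n$ satisfies
$\beta x_1+1\le x_2\le\alpha x_1$, so that $f_\alpha(x)=0$ and $f_\beta(x)=1$. The
uncountably many nonempty sets $K(\Sigma_\alpha)$ are therefore pairwise disjoint.
For any $\Phi$, the countable set $\Phi[\Q^n\times\{0,1\}]$ misses one of them.
\qed
\end{proof}

\subsection{Convergence for Templates}

\begin{definition}
A \emph{template ALF} is given by a nonempty set $\cH\subseteq\R^d$, a set
$X\subseteq\R^m$ of counterexamples, and a relation
$\varphi\subseteq\cH\times X$. Concepts are hypotheses, samples are finite subsets
of $X$, and $K(x)=\{h\mid\varphi(h,x)\}$. It is \emph{o-minimal} if every subset of
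$\R$ definable with parameters in $(\R,+,\cdot,<,\cH,X,\varphi)$ is a finite union
of points and intervals. It is \emph{semialgebraic} if $\cH$, $X$, and $\varphi$
are given by parameter-free formulas over $(\R,+,\cdot,<)$.
\end{definition}

The relation $\varphi$ is arbitrary, so counterexamples can be labeled points,
implications, input-output pairs, or valuations of the universal variables of a
specification. Semialgebraic templates are o-minimal, and so are templates that
also use real constants and the exponential function~\cite{Wilkie}.

For the rest of this section, fix an o-minimal template ALF. A \emph{box} is a
product of bounded open intervals, and $\dim\emptyset=-1$. We use the following
facts~\cite[Chaps.~3, 4, and 6]{vdD}.
\begin{description}
\item[Cells.] A definable set can be partitioned into finitely many cells,
compatibly with a given definable subset. Cells are Borel, and a cell of dimension
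$k$ is definably homeomorphic to an open subset of $\R^k$. A definable subset of
this cell has dimension $k$ if and only if it has interior in the cell.
\item[Dimension.] The dimension of a finite union is the largest of the
dimensions, and $\dim(\overline V\setminus V)<\dim V$ for nonempty definable $V$.
We have $\dim V\ge k$ if and only if the projection of $V$ to some $k$ coordinates
has interior, which is a first-order condition.
\item[Uniform finiteness.] The finite members of a definable family have bounded
size.
\item[Definable choice.] From the nonempty members of a definable family one can
choose elements definably, without new parameters, so that equal sets receive
equal elements.
\end{description}
We also need the following consequence.
\begin{quote}
$(\ast)$ If $A\subseteq V$ are definable and both have dimension $k\ge0$, then for
some box $B$ the set $V\cap B$ is a nonempty open subset of a $k$-dimensional cell
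contained in $A$.
\end{quote}
Indeed, partition $V$ into cells compatibly with $A$, and take a $k$-dimensional
cell in $A$. It meets the closures of the other cells in a set of dimension less
than $k$, so a small box around a point outside these closures will do.

Let $k\ge0$, and let $V\subseteq\cH$ be definable with $\dim V\le k$. We say that
$h$ \emph{cuts} a box $B$ if $\dim(V\cap B\cap K(x))<k$ for every $x$ that refutes
$h$. The \emph{region} $O_h$ of $h$, with respect to $V$ and $k$, is the union of
the sets $V\cap B$ over all boxes cut by $h$. Regions are open in $V$ and form a
definable family. The key fact is that, however deeply the rules are nested in a
proof that $V$ is tractable, a single probe lowers the dimension near almost every
point.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item If $x$ refutes $h$, then $\dim(O_h\cap K(x))<k$.
\item If $V$ is tractable, then $\dim(V\setminus\bigcup_{h\in\cH}O_h)<k$.
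\end{enumerate}
\end{lemma}
\begin{proof}
If (a) fails, then $O_h\cap K(x)$ contains a $k$-dimensional cell. Some box cut by
$h$ meets this cell, and the intersection has dimension $k$, a contradiction.

If (b) fails, then $(\ast)$ gives a box $B_0$ such that $C=V\cap B_0$ is a nonempty
open subset of a $k$-dimensional cell and meets no region. Fix $h\in\cH$. Let $U_h$
be the union, over all $x$ that refute $h$, of the interiors of $C\cap K(x)$ in $C$.
A box $B\subseteq B_0$ that meets $C$ is not cut by $h$. So $C\cap B\cap K(x)$ has
dimension $k$ for some $x$ that refutes $h$, and $B$ meets $U_h$. Thus $U_h$ is open
and dense in $C$. Since $C$ has a countable base, there are countably many $x_n$
that refute $h$ and satisfy $U_h\subseteq\bigcup_nK(x_n)$. For every
$W\subseteq\cH$, we obtain
\[
 W\cap C\subseteq(C\setminus U_h)\cup\bigcup_n\bigl(W\cap K(x_n)\cap C\bigr).
\]
Hence the family of all $W$ for which $W\cap C$ is meager in $C$ is closed under
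the probe rule. It is also closed under the union rule, so it contains the
tractable set $V$. Then $C$ is meager in itself, contrary to the Baire category
theorem. \qed
\end{proof}

We now define a first-order version of tractability. Let $\cL_0=\{\emptyset\}$.
Given a family $\cL_k$ and any $V\subseteq\cH$, call a box $B$ \emph{$k$-good for
$V$} if there is $h\in\cH$ such that $V\cap B\cap K(x)\in\cL_k$ for every $x$ that
refutes $h$. Let $D_kV$ be the set of points of $V$ that lie in no $k$-good box,
and put
\[
 \cL_{k+1}=\{V\subseteq\cH\mid D_kV\in\cL_k\}.
\]
By induction, each $\cL_k$ is closed under subsets: if $\cL_k$ is, then
$V'\subseteq V$ implies $D_kV'\subseteq D_kV$. Consequently, a box inside a $k$-good
box is $k$-good. Also by induction, from a formula for a family $(V_a)$ one can
compute formulas for the condition $V_a\in\cL_k$ and for the family $(D_kV_a)$,
without new parameters.

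\begin{theorem}\label{thm:omin}
For an o-minimal template ALF, the following are equivalent:
\begin{enumerate}
\item there is a convergent learner;
\item $\cH\in\cL_{d+1}$;
\item for every realizable $\Sigma\subseteq X$, some point of $K(\Sigma)$ is
definable from finitely many members of $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). Version spaces are Borel, so all subsets of $\cH$ are tractable by
Theorem~\ref{thm:complete}. We show by induction that every definable
$V\subseteq\cH$ of dimension less than $k$ lies in $\cL_k$. This is clear for $k=0$.
Assume it for $k$, and let $\dim V\le k$. Every box that is cut by some hypothesis is
then $k$-good, so $D_kV\subseteq V\setminus\bigcup_hO_h$. The latter set lies in
$\cL_k$ by Lemma~\ref{lem:generic}(b) and the induction hypothesis. Thus
$V\in\cL_{k+1}$, and (b) follows.

Assume (b), and let $t\in K(\Sigma)$. We show by induction on $k$ that the
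conclusion of (c) holds if $t$ lies in some $V\in\cL_k$ that is definable from
$\Sigma$. For $k=0$ there is no such $V$. Let $V\in\cL_{k+1}$. If $t\in D_kV$, apply
the induction hypothesis to $D_kV$. Otherwise $t$ lies in a $k$-good box $B$, which
we can take to have rational endpoints. The set of hypotheses witnessing that $B$
is $k$-good is nonempty and definable from $\Sigma$. By definable choice, it
contains a point $h$ definable from $\Sigma$. If $h\in K(\Sigma)$, we are done. If
not, some $x\in\Sigma$ refutes $h$, and the induction hypothesis applies to
$V\cap B\cap K(x)$.

Assume (c). Let $\Phi(F)$ be the set of hypotheses definable from $F$, which is
countable because the language is. Theorem~\ref{thm:compress} gives (a). \qed
\end{proof}

For semialgebraic templates, (c) says that every solvable system of counterexamples
has a solution that is algebraic over the numbers occurring in it. So if any learner
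converges, then so does the learner with memory that dovetails through the
hypotheses algebraic over its counterexamples. In this sense, Occam's razor becomes
complete once counterexamples may be used as constants.

\begin{example}
Consider the functions ``if $x\le c$ then $0$ else $1$'' with input-output
counterexamples. Label all rational inputs according to $c=\pi$. The only consistent
hypothesis is $\pi$, which is transcendental. Hence no learner converges.
\end{example}

\subsection{Bounding the Number of Rounds}

We keep the o-minimal template ALF fixed, and ask when the union rule can be
avoided. The empty set is the only set of \emph{rank at most $0$}. A set $W$ has
\emph{rank at most $n+1$} if there is $h\in\cH$ such that $W\cap K(x)$ has rank at
most $n$ for every $x$ that refutes $h$. A rank bound passes to subsets and remains
valid when increased. As usual for such games, the rank is the optimal number of
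rounds.

\begin{lemma}\label{lem:rank}
$\cH$ has rank at most $N$ if and only if some learner finds a correct hypothesis
among its first $N$ proposals, for every realizable target and every teacher. In
this case the ALF is compact.
\end{lemma}
\begin{proof}
If $\cH$ has rank at most $N$, let the learner propose a witness for the least rank
bound of the current version space. Each refutation lowers this bound, and the
version space stays nonempty. So there are at most $N-1$ refutations. Moreover, if
$\Sigma\subseteq X$ is not realizable, then each of these proposals can be refuted by
a member of $\Sigma$, and at most $N$ such members empty the version space. This
proves compactness.

If $\cH$ does not have rank at most $N$, we can refute the first $N$ proposals of
any learner so that, after $i$ answers, the version space does not have rank at most
$N-i$. A repeated proposal receives its earlier answer, which leaves the version
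space unchanged. The final version space is nonempty, so Lemma~\ref{lem:teacher}
provides a teacher with these answers. \qed
\end{proof}

Compactness is known to imply finiteness properties in o-minimal settings, such as
the existence of finite transversals~\cite{Andujar}. The one we need also requires
convergence, which we apply to a curve of probes.

\begin{lemma}\label{lem:finite}
Suppose that the ALF is compact and has a convergent learner. Let $V\subseteq\cH$ be
definable with $\dim V\le k$. Then every region is contained in a region that is
maximal under inclusion, and there are only finitely many maximal regions.
\end{lemma}
\begin{proof}
For a region $O$, let $\Gamma(O)=\{x\in X\mid\dim(O\cap K(x))=k\}$. By
Lemma~\ref{lem:generic}(a), $h\in K(\Gamma(O_h))$. Conversely, if
$g\in K(\Gamma(O))$, then $g$ cuts every box $B$ with $V\cap B\subseteq O$, and so
$O\subseteq O_g$. For a chain of regions, the sets $\Gamma(O)$ thus form a chain of
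realizable sets. By compactness, some $g$ is consistent with their union, and $O_g$
is an upper bound of the chain. Zorn's lemma gives the first claim.

Suppose that there are infinitely many maximal regions. Definable choice gives an
infinite definable set $G\subseteq\cH$ whose members have pairwise distinct maximal
regions. Passing to a curve in one of its cells, we may assume $\dim G=1$. By
Theorem~\ref{thm:complete}, $G$ is tractable. Apply Lemma~\ref{lem:generic}(b) with
$G$ and $1$ in place of $V$ and $k$. It leaves out only finitely many points of $G$,
so some non-isolated point of $G$ lies in a box $B'$ that is cut, with respect to $G$,
by some hypothesis $g$. Then $G'=G\cap B'$ is infinite and definable, hence
uncountable, and
\begin{equation}\label{eq:almost}
 \text{every $x$ that refutes $g$ refutes all but finitely many members of $G'$.}
\end{equation}

We return to regions with respect to $V$. For a box $B$ with rational endpoints, let
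$G_B=\{h\in G'\mid V\cap B\subseteq O_h\}$. Remove from $G'$ all those sets $G_B$ that
are finite. Uncountably many hypotheses remain; let $h$ be one of them. Every
$v\in O_h$ lies in a rational box $B$ with $V\cap B\subseteq O_h$. Then $h\in G_B$, so
$G_B$ is infinite. By~\eqref{eq:almost}, every $x$ that refutes $g$ refutes some
$h'\in G_B$, and therefore
\[
 \dim(V\cap B\cap K(x))\le\dim(O_{h'}\cap K(x))<k .
\]
So $g$ cuts $B$, and $v\in O_g$. This shows $O_h\subseteq O_g$, and $O_h=O_g$ by
maximality. Thus all remaining hypotheses have the same region, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:bounded}
An o-minimal template ALF can be learned in a bounded number of rounds if and only
if it is compact and has a convergent learner. In particular, every wqo-tractable
o-minimal template ALF can be learned in a bounded number of rounds.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:rank}. For sufficiency, put $n_d=0$ and go
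through the stages $k=d,\dots,0$. Let $\cV_k$ be the definable family of all version
spaces $K(S)$ with $|S|\le n_k$ and $\dim K(S)\le k$. Consider the statement
\begin{quote}
$(M_k)$ Every $V\in\cV_k$ has only finitely many maximal regions, and the part of $V$
outside them has dimension less than $k$.
\end{quote}
If $(M_k)$ holds, choose definably one hypothesis for each maximal region. By uniform
finiteness, their number has a bound $N_k$ that does not depend on $V$. Put
$n_{k-1}=n_k+N_k$ and continue. In a compact ALF with a convergent learner, every
$(M_k)$ holds, by Theorem~\ref{thm:complete} and Lemmas~\ref{lem:generic}(b)
and~\ref{lem:finite}.

Now assume only that all $(M_k)$ hold. Let $V\in\cV_k$, let $h_1,\dots,h_r$ with
$r\le N_k$ represent its maximal regions, and let $x_i$ refute $h_i$. Then
\[
 V\cap\bigcap_{i}K(x_i)\subseteq
 \Bigl(V\setminus\bigcup_iO_{h_i}\Bigr)\cup\bigcup_i\bigl(O_{h_i}\cap K(x_i)\bigr).
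\]
By $(M_k)$ and Lemma~\ref{lem:generic}(a), the left-hand side has dimension less than
$k$. It therefore belongs to $\cV_{k-1}$, and it is empty if $k=0$. By induction, the
members of $\cV_k$ have rank at most $N_k+\dots+N_0$. As $\cH\in\cV_d$,
Lemma~\ref{lem:rank} applies. The last claim follows from
Proposition~\ref{prop:subsume} and Theorem~\ref{thm:sound}. \qed
\end{proof}

The wqo in the last claim need not be definable. O-minimality does matter: the
integer intervals of~\cite{LMN} are wqo-tractable, yet a teacher can prolong the
search for an endpoint by any finite number of rounds.

\begin{theorem}\label{thm:decide}
Given a semialgebraic template ALF, one can decide which of the following holds:
\begin{enumerate}
\item some learner converges in a bounded number of rounds;
\item some learner converges, but none in a bounded number of rounds;
\item no learner converges.
\end{enumerate}
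In case (a), the optimal bound is computable. For fixed $d$ and $m$, and
quantifier-free input with densely written polynomials, the existence of a
convergent learner is decidable in polynomial time.
\end{theorem}
\begin{proof}
The theory of the real field is decidable, in polynomial time when the number of
variables is fixed~\cite{Collins}. By Theorem~\ref{thm:omin}, a convergent learner
exists if and only if the sentence $\cH\in\cL_{d+1}$ is true. Its number of variables,
and the number of copies of the input formulas in it, are bounded in terms of $d$ and
$m$ when the input is quantifier-free.

By the proof of Theorem~\ref{thm:bounded}, case (a) holds if and only if all the
statements $(M_d),\dots,(M_0)$ hold. We test them in this order. Given $n_k$, the
family $\cV_k$ and its maximal regions are described by explicit formulas. Some
parameter-free formula selects one hypothesis for each maximal region of each
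$V\in\cV_k$. We find one by trying all formulas, since the correctness of a candidate
is a sentence. Finiteness of the selected set means that its dimension is at most $0$,
so $(M_k)$ is now a sentence too. If it is true, we find $N_k$ by trying
$0,1,2,\dots$ and move to the next stage. Finally, ``$\cH$ has rank at most $N$'' is a
sentence for each $N$. In case (a), the least such $N$ is the optimal bound, by
Lemma~\ref{lem:rank}. \qed
\end{proof}

\section{Variations and Limitations of the Recipe}

\subsection{Detecting Unrealizable Targets}

The wqo learner of~\cite{LMN} has an advantage over enumeration even on countable
spaces: it also stops when there is no solution. Say that a learner \emph{terminates}
if, for every target and every teacher, it reaches a correct hypothesis or an
unrealizable sample.

\begin{proposition}
An ALF has a terminating learner if and only if it is compact and has a convergent
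learner.
\end{proposition}
\begin{proof}
A terminating learner is convergent, by honesty. If $\Sigma$ witnesses a failure of
compactness, then refuting every hypothesis by a member of $\Sigma$ defines a teacher
for the empty target against which no learner terminates. Conversely, take a
consistent convergent learner in a compact ALF. In a run that does not terminate,
the proposals are pairwise distinct, and the set of answers is realizable by
compactness. Lemma~\ref{lem:teacher} reproduces this run for a realizable target, a
contradiction. \qed
\end{proof}

By Theorem~\ref{thm:bounded}, an o-minimal template thus has a terminating learner
exactly when it can be learned in a bounded number of rounds. For semialgebraic
templates, this is decidable by Theorem~\ref{thm:decide}.

\subsection{Limitations}

Theorem~\ref{thm:complete} fails for arbitrary ALFs. Our counterexample adapts the
standard argument that the ideal of countable subsets of $\omega_1$ is not
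precipitous (see~\cite[Chap.~22]{Jech}).

\begin{proposition}\label{prop:limit}
Some ALF has a convergent learner but is not probe-tractable.
\end{proposition}
\begin{proof}
For uncountable $B\subseteq A\subseteq\omega_1$, write $B\lhd A$ if
$\otp(B\cap\alpha)<\otp(A\cap\alpha)$ for all $\alpha\in B$, where $\otp$ denotes the
order type. Every uncountable $W\subseteq A$ contains such a $B$: enumerate $W$
increasingly as $(w_\xi)_{\xi<\omega_1}$ and take the elements $w_{\xi+1}$.

Build a tree $T$ of height $\omega$ whose nodes $v$ carry uncountable labels $A_v$. The
root has label $\omega_1$. The children of $v$ correspond to the members of a maximal
family of sets $B\lhd A_v$ with pairwise countable intersections. Then:
\begin{enumerate}[label=(\roman*)]
\item incomparable nodes have labels with countable intersection;
\item the labels on an infinite branch have empty intersection, because a common
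element would yield an infinite descending sequence of ordinals;
\item if $W\cap A_v$ is uncountable, then by maximality so is $W\cap A_w$ for some
child $w$ of $v$.
\end{enumerate}
Let $\cH=\cC$ be the disjoint union of $\omega_1$ and $T$. Counterexamples are nodes,
and $K(v)$ consists of the elements of $A_v$, the node $v$, and its descendants. By
(ii), no infinite chain of nodes is realizable.

Let $\Phi(F)$ consist of the root, the nodes in $F$, and the elements of
$A_v\cap A_w$ for incomparable $v,w\in F$. This set is countable by (i). If a
realizable $\Sigma\subseteq T$ contains incomparable nodes $v,w$, then
$K(\Sigma)\subseteq\Phi(\{v,w\})$. Otherwise $\Sigma$ is a finite chain, and its
deepest node (the root, if $\Sigma$ is empty) lies in $K(\Sigma)$. So a convergent
learner exists by Theorem~\ref{thm:compress}.

The sets $W$ with $W\cap\omega_1$ countable are closed under the union rule. They are
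also closed under the probe rule. Indeed, if $W\cap\omega_1$ is uncountable, then (iii)
gives an infinite branch on which all sets $W\cap A_v$ are uncountable. This branch is
not realizable, so any probe is refuted by one of its nodes. Hence $\cH$ is not
tractable. \qed
\end{proof}

Our results have further limits. The elimination of memory in
Theorem~\ref{thm:compress} uses a well-ordering of the samples and is not effective.
We use the identity $\kappa(S\sqcup S')=\kappa(S)\cap\kappa(S')$ throughout, and so do
not treat the relaxed ``general ALFs'' of~\cite{LMN}. Finally, convergence refers to
all realizable targets. If the target is known to contain, say, a hypothesis with
algebraic parameters, enumeration succeeds even in case (c) of
Theorem~\ref{thm:decide}. The optimal number of rounds for a semialgebraic template,
however, stays the same when hypotheses and counterexamples are restricted to
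algebraic numbers, because each rank bound is a first-order sentence.

\section{Conclusions}

Countable case distinctions and probes account for all of finite-time convergence in
analytic ALFs, and compression of infinite sets of samples accounts for it in general.
For polynomial templates, this turns the search for a convergence argument into a
decidable problem. Two questions remain open: the complexity of this problem when the
number of parameters is part of the input, and whether a similar complete recipe
exists for learners that may also ask membership queries.

\end{document}
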